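\documentclass[preprint,3p,12pt,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\newcommand{\Zbb}{\mathbb Z}
\newcommand{\db}{\mathbf d}
\newcommand{\f}{\mathbf f}
\newcommand{\A}{\mathbf A}
\newcommand{\E}{\mathbf E}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\Pb}{\mathbf P}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{The logarithmic cost of exactness in $G$-optimal designs for polynomial regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The problem of placing $N$ trials in an interval so as to minimize the largest variance of a fitted polynomial with $m \leq N$ coefficients is considered, for uncorrelated errors of unit variance. We write the minimum as $m/(N-\lambda)$, so that $\lambda$ is the number of trials lost relative to the optimal approximate design. Rounding that design loses up to $m-1$ trials. We construct exact designs that lose only $O(\log m)$ trials, for every degree and every sample size. We also prove that this order cannot be improved if the distance of $N$ from the multiples of $m$ is at least a fixed positive power of $m$, however large $N$ is. If $N/m$ stays in a compact subset of $(1,2)$, the minimum equals $(m+\pi^{-1}\log m+O(\log\log m))/N$. Finally, we prove Imhof's conjecture on the $G$-optimal five-trial design for quadratic regression.
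\end{abstract}

\end{frontmatter}

\section{Introduction}

The theory of optimal experimental design began with a question of \cite{Smith}: where should observations be taken so that the largest variance of a fitted polynomial is as small as possible? This aim is now called $G$-optimality. For \textit{approximate} designs, in which the numbers of trials need not be integers, the question was answered by \cite{Guest}. If the polynomial has $m$ coefficients, the trials should be divided equally among $m$ particular points. The same design is $D$-optimal, as explained by the equivalence theorem of \cite{KW}.

In this research, we study Smith's question for \textit{exact} designs, and the word ``design'' will refer to an exact design. Guest's solution applies to them only if $m$ divides the number $N$ of trials. For other sample sizes, the two criteria are no longer equivalent. The $D$-optimal designs are well understood: for a given degree and large $N$, they divide the trials among Guest's points as evenly as possible (\cite{Salaevskii}; see also \cite{Gaffke}). Much less is known about $G$-optimality. The quadratic case is already difficult; it was treated by \cite{Imhof}, whose solution remained a conjecture for $N=5$. For general degrees, we are not aware of a result giving even the order of the gap between the exact and approximate optima.

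In practice, one either rounds or computes. Rounding (e.g., \cite{PR}) keeps the trials at Guest's points. The maximal variance is then determined by the least replicated point, so up to $m-1$ trials are wasted, and the efficiency can be close to $1/2$. On a finite design space, a $G$-optimal design can be computed by the mixed-integer linear programming (MILP) formulation of \cite{HR}. These authors used it to obtain numerical support for Imhof's conjecture. For continuous design spaces, they suggested either a discretization or a restriction to the support of an optimal approximate design. This raises the question of how much a fully optimized design can gain over the designs on that support.
\bigskip

In this paper, we show that almost all of the wasted trials can be recovered. We write the smallest attainable maximal variance as $m/(N-\lambda)$ and denote by $r$ the distance of $N$ from the nearest multiple of $m$. Then, for all $N \geq m \geq 2$,
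\begin{equation*}
	c\log(1+r)-C \;\leq\; \lambda \;\leq\; C\log m,
\end{equation*}
with positive absolute constants (Theorems \ref{tUpper} and \ref{tLower}). Hence, the efficiency of the optimal design tends to one as the degree grows, uniformly in $N$. The loss $\lambda$ has the exact order $\log m$ for all but a vanishing proportion of the residues of $N$ modulo $m$. Moreover, every optimal design places at least $r-O(\log m)$ trials outside the support of the optimal approximate design.

If $N/m$ stays in a compact subset of $(1,2)$, we also determine the constant: the optimal maximal variance is
\begin{equation*}
	\frac{1}{N}\Big(m+\frac{1}{\pi}\log m+O(\log\log m)\Big)
\end{equation*}
(Theorem \ref{tSharp}). This can be viewed as a least-squares counterpart of the theorem that the optimal Lebesgue constant of interpolation is $(2/\pi)\log m+O(1)$ (\cite{Erdos}). In addition, we prove Imhof's conjecture (Theorem \ref{tImhof}).
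\bigskip

The key idea of the construction is to realize a \emph{continuous} density of trials, namely the arcsine density with $O(\log m)$ trials added near the endpoints, by an equal-weight quadrature. The way in which we produce such quadratures is classical (see \cite{Ullman}, \cite{Peherstorfer} and, for the use of truncated exponentials, \cite{Kuijlaars}). The general lower bound combines an identity of \cite{Fejer} with the weak-type inequality for the Hilbert transform. The sharp constant rests on a rigidity property of power sums. It is known that points on a circle are equally spaced if the first half of their power sums vanish (cf. \cite{FanEA}), and we prove a stable version of this fact.

The rest of this section fixes the notation and the model. Section \ref{sUpper} contains the construction, and Section \ref{sLower} the lower bound. The sharp constant is derived in Section \ref{sSharp}, and quadratic regression is treated in Section \ref{sQuad}. Section \ref{sDiscussion} closes with a discussion. The proofs of all lemmas are in the Appendix.

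\subsection{Notation}

The transpose of a matrix or vector is denoted by a prime; for a scalar function, a prime denotes the derivative. We write $\I$ for the identity matrix, $\preceq$ for the Loewner order, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $c$ and $C$ stand for positive constants that may change from line to line, and $a \asymp b$ means $cb \leq a \leq Cb$. The constants are absolute unless stated otherwise. For a function $q$ on $[0,\pi]$, we put $\av{q}=\pi^{-1}\int_0^\pi q(\theta)\,d\theta$. A function of a complex variable $z$ is viewed as a function of $\theta$ through $z=e^{i\theta}$.

\subsection{Optimal designs}

Let $m \geq 2$ and $n=m-1$. A trial at $t \in [-1,1]$ yields an observation with mean $p(t)$ and variance $1$, where $p$ is an unknown polynomial of degree at most $n$. Distinct observations are uncorrelated. A design of size $N \geq m$ is a list $\db=(t_1,\ldots,t_N)$ of points of $[-1,1]$, with replications allowed. We write $t_i=\cos\theta_i$, $\theta_i \in [0,\pi]$, and use the regressors
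\begin{equation*}
	\f(\theta)=(1,\sqrt2\cos\theta,\ldots,\sqrt2\cos n\theta)'.
\end{equation*}
The information matrix is $\M(\db)=\sum_i \f(\theta_i)\f(\theta_i)'$. The criterion of $G$-optimality is $\Phi_G(\db)=\max_\theta \f(\theta)'\M^{-1}(\db)\f(\theta)$, with the value $\infty$ if $\M(\db)$ is singular. Its reciprocal is
\begin{equation}\label{eTau}
	\tau(\db)=\min\Big\{\sum_{i=1}^N p(t_i)^2:\ \deg p \leq n,\ \max_{[-1,1]}|p|=1\Big\}.
\end{equation}
An optimal approximate design with total weight $N$ has maximal variance $m/N$. We therefore define the \textbf{loss} of $\db$ and the optimal loss by
\begin{equation*}
	\lambda(\db)=N-m\tau(\db), \qquad \lambda(m,N)=\min_{\db}\lambda(\db).
\end{equation*}
The $G$-efficiency of $\db$ relative to the approximate optimum is $1-\lambda(\db)/N$.

Let $P_n$ be the Legendre polynomial. Guest's points $-1=x_0<\cdots<x_n=1$ are the zeros of $(1-t^2)P_n'(t)$. Their Lagrange polynomials $\ell_0,\ldots,\ell_n$ satisfy the identity of \cite{Fejer},
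\begin{equation}\label{eFejer}
	\sum_{j=0}^n \ell_j(t)^2=1-D(t), \qquad D(t)=\frac{(1-t^2)P_n'(t)^2}{n(n+1)}.
\end{equation}
Thus, the design with one trial at each $x_j$ has $\tau=1$. By \eqref{eTau}, $\tau$ is superadditive under the union of designs, which gives
\begin{equation}\label{eMono}
	\lambda(m,N) \leq N-m, \qquad \lambda(m,N+m) \leq \lambda(m,N).
\end{equation}
For any design, \eqref{eTau} shows that the numbers $w_j=\sum_i \ell_j(t_i)^2-\tau(\db)$ are nonnegative. Summing \eqref{eFejer} over the trials yields
\begin{equation}\label{eLoss}
	\lambda(\db)=\sum_{i=1}^N D(t_i)+\sum_{j=0}^n w_j.
\end{equation}
If $\db$ is supported on Guest's points, then $w_j \geq 0$ implies $\tau(\db) \leq \lfloor N/m\rfloor$. Its loss is therefore at least the remainder of $N$ modulo $m$.

\section{Efficient designs}
\label{sUpper}

For a bounded function $q$ on $[0,\pi]$, let $\A(q)=\av{q\,\f\f'}$. If $q \geq 0$, this is the information matrix of trials spread with density $q$ relative to the arcsine distribution. Note that $\A(1)=\I$. The first lemma provides many matrices of this form that belong to exact designs.

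\begin{lemma}\label{lQuad}
	Let $h$ be a real polynomial of degree at most $2(N-m)$, with $h(0)=1$ and no zeros in $|z| \leq 1$. Then the zeros of $h(z)+z^{2N}h(1/z)$ form $N$ pairs $e^{\pm i\theta_1},\ldots,e^{\pm i\theta_N}$, and the design $\db=(\cos\theta_1,\ldots,\cos\theta_N)$ satisfies
	\begin{equation*}
		\M(\db)=\A\big(N-\re(zh'/h)\big).
	\end{equation*}
\end{lemma}

The arcsine distribution alone is not efficient, because its variance function $\f'\f$ reaches $2m-1$ at the endpoints. The second lemma states how much must be added to bring it down to $m$. We measure the distance from the endpoints by
\begin{equation*}
	\rho(\theta)=m\sin\theta.
\end{equation*}

\begin{lemma}\label{lDamp}
	Let $q \geq 0$ be bounded and let $\theta \in [0,\pi]$. Then $\f(\theta)'(\I+\A(q))^{-1}\f(\theta) \leq m$ under either of the following conditions.
	\begin{itemize}
		\item[(a)] There are $R>3$ and $q_0$ such that $q(\psi) \geq q_0$ for $|\psi-\theta| \leq R/m$ and
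		$(1-3/R)q_0 \geq \min\{1,1/(2\rho(\theta))\}$.
		\item[(b)] There is $Y \geq \rho(\theta)$ such that $q \geq 15/(1+\rho)$ wherever $\rho \leq Y+6$.
	\end{itemize}
\end{lemma}

We now choose $h$ to meet condition (b). For $Y \geq 1$, let $S=\lfloor\log_2(Y+7)\rfloor$, and put
\begin{equation*}
	h_Y(z)=\prod_{s=0}^S(1-a_s^2z^2)^{150}, \qquad a_s=\frac{m-2^s}{m+2^s}, \qquad L_Y=150(S+1).
\end{equation*}
The degree of $h_Y$ is at most $2L_Y$. The Poisson kernel $k_a=1+2\re(az/(1-az))$ is positive, and for $a=(1-b)/(1+b)$ it equals $b/(b^2\cos^2(\theta/2)+\sin^2(\theta/2))$. Since $k_{-a}(\theta)=k_a(\pi-\theta)$, we obtain
\begin{equation*}
	-\re\frac{zh_Y'}{h_Y}=U_Y-L_Y, \qquad
	U_Y:=75\sum_{s=0}^S(k_{a_s}+k_{-a_s}) \geq 75m\sum_{s=0}^S\frac{2^s}{4^s+\rho^2}.
\end{equation*}
Keeping only the term with $2^s \leq 1+\rho<2^{s+1}$ gives
\begin{equation}\label{eEdge}
	U_Y \geq \frac{30m}{1+\rho} \quad \text{wherever } \rho \leq Y+6.
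\end{equation}

\begin{theorem}[Logarithmic upper bound]\label{tUpper}
	For all $N \geq m \geq 2$, we have
	\begin{equation*}
		\lambda(m,N) \leq 150\big(1+\log_2(m+7)\big).
	\end{equation*}
\end{theorem}

\begin{proof}
	Take $Y=m$. We show that $\lambda(m,N) \leq L_Y$. By \eqref{eMono}, we may assume that $m+L_Y \leq N<2m$. Let $N_0=N-L_Y$. Lemma \ref{lQuad} with $h=h_Y$ gives a design with $\M(\db)=N_0(\I+\A(U_Y/N_0))$. Since $N_0 \leq 2m$, inequality \eqref{eEdge} and Lemma \ref{lDamp}(b) imply $\Phi_G(\db) \leq m/N_0$. That is, $\lambda(\db) \leq L_Y$. \qed
\end{proof}

\section{Lower bound}
\label{sLower}

By \eqref{eLoss}, a design with a small loss must make the sums $\sum_i \ell_j(t_i)^2$ almost equal to $\tau(\db)$. If $\tau(\db)$ is not an integer, this requires trials between Guest's points, where $D$ is positive. The following lemma shows that each sufficiently long dyadic block of Guest's points forces a fixed amount of loss.

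\begin{lemma}\label{lBlock}
	There are absolute constants $J_0$ and $\varepsilon>0$ with the following property. Let $\db$ be a design such that the distance $\beta$ of $\tau(\db)$ from $\Zbb$ is positive. Let $J$ be an integer with $\max\{J_0,2/\beta\} \leq J \leq n/4$, and let $\Delta=J^2/m^2$. Then
	\begin{equation}\label{eBlock}
		\sum_{i=1}^N D(t_i)\min\Big\{\frac{1+t_i}{\Delta},\frac{\Delta}{1+t_i}\Big\}+\sum_{J \leq j<2J}w_j>\varepsilon.
	\end{equation}
\end{lemma}

\begin{theorem}[Logarithmic lower bound]\label{tLower}
	Let $N \geq m \geq 2$, and let $r$ be the distance of $N$ from the nearest multiple of $m$. Then
	\begin{equation*}
		\lambda(m,N) \geq c\log(1+r)-C.
	\end{equation*}
	Moreover, every $G$-optimal design has at least $r-2\lambda(m,N)$ trials outside $\{x_0,\ldots,x_n\}$.
\end{theorem}

\begin{proof}
	Let $\db$ be optimal and $\lambda=\lambda(\db)$. Since $m\tau(\db)=N-\lambda$, the distance $\beta$ of $\tau(\db)$ from $\Zbb$ satisfies $m\beta \geq r-\lambda$. The first claim is clear if $\lambda \geq r/2$. Otherwise $2/\beta \leq 4m/r$, and, as $r \leq m$, Lemma \ref{lBlock} applies to at least $\log_2 r-C$ powers of two $J$. By \eqref{eLoss}, the sum of the left-hand sides of \eqref{eBlock} over these $J$ is at most $C\lambda$. This proves the first claim.

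	A trial at one of Guest's points adds an integer to each sum $\sum_i\ell_j(t_i)^2=\tau(\db)+w_j$. By \eqref{eFejer}, any other trial adds a total of at most one to these $m$ sums. If there are $k$ other trials, then $m\beta \leq k+\sum_j w_j \leq k+\lambda$, which proves the second claim. \qed
\end{proof}

\section{Fewer than $2m$ trials}
\label{sSharp}

In this section, we fix $\delta \in (0,1/2)$ and assume that
\begin{equation}\label{eRange}
	(1+\delta)m \leq N \leq (2-\delta)m.
\end{equation}
The constants may depend on $\delta$, and $m$ is sufficiently large in terms of $\delta$.

We need two more tools. The first realizes a density that only just satisfies condition (a) of Lemma \ref{lDamp} away from the endpoints. Let
\begin{equation*}
	u(\theta)=\Big(1+\frac{6}{\log m}\Big)\frac{N}{2\sqrt{\rho(\theta)^2+\log^6 m}},
	\qquad \text{so that} \qquad
	\av{u}=\frac{N}{\pi m}\log m+O(\log\log m).
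\end{equation*}

\begin{lemma}\label{lSmooth}
	Under \eqref{eRange} and for large $m$, there is a real polynomial $g$ of degree at most $N-m$, with $g(0)=1$ and no zeros in $|z| \leq 1$, such that $-\re(zg'/g) \geq u-\av{u}-1$ on $|z|=1$.
\end{lemma}

The second tool concerns the cosine moments $\mu_s=N^{-1}\sum_i\cos s\theta_i$, $s \geq 1$, of a design. It says that if they are small up to an order somewhat above $N$, then they are small up to almost $2N$.

\begin{lemma}\label{lRigid}
	Let $1/2<a<1$, $0<b<1$ and $\Lambda \geq \log N \geq 1$. Suppose that every interval of length $1/N$ contains at most $\Lambda$ of the angles $\theta_i$ and that $N\sum_{1 \leq s \leq 2aN}\mu_s^2 \leq \Lambda$. Then
	\begin{equation*}
		N\sum_{1 \leq s \leq 2bN}\mu_s^2 \leq C\Lambda^9,
	\end{equation*}
	where $C$ depends only on $a$ and $b$.
\end{lemma}

\begin{theorem}[Sharp constant]\label{tSharp}
	Fix $\delta \in (0,1/2)$. As $m \to \infty$, uniformly for $N$ satisfying \eqref{eRange},
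	\begin{equation*}
		N\min_{\db}\Phi_G(\db)=m+\frac1\pi\log m+O(\log\log m).
	\end{equation*}
	Equivalently, $\lambda(m,N)=\frac{N}{\pi m}\log m+O(\log\log m)$.
\end{theorem}

The two forms are equivalent by Theorem \ref{tUpper}, since $N\Phi_G(\db)-m=m\lambda(\db)/(N-\lambda(\db))$. We prove the two inequalities separately.

\subsection{Proof of the upper bound}

Take $Y=\log^4 m$, so that $L_Y=O(\log\log m)$, and let $N_0=N-L_Y-\av{u}-1$. Lemma \ref{lQuad} applies to $h=h_Yg$, with $g$ from Lemma \ref{lSmooth}. It gives a design with
\begin{equation*}
	\M(\db) \succeq N_0(\I+\A(q)), \qquad q=(U_Y+u)/N_0.
\end{equation*}
If $\rho(\theta) \leq Y$, condition (b) of Lemma \ref{lDamp} holds by \eqref{eEdge}. If $\rho(\theta)>Y$, take $R=\log m$. For $|\psi-\theta| \leq R/m$, we have $\rho(\psi) \leq \rho(\theta)+R$, and hence
\begin{equation*}
	q(\psi) \geq \frac{u(\psi)}{N} \geq \frac{1+6/R}{1+2/R}\cdot\frac{1}{2\rho(\theta)}.
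\end{equation*}
This gives condition (a) for large $m$. Thus $\Phi_G(\db) \leq m/N_0$ and $\lambda(\db) \leq L_Y+\av{u}+1$, as required.

\subsection{Proof of the lower bound}

Let $\db$ be optimal. Write $\M(\db)=N(\I+\E)$ and $\W=(\I+\E)^{-1}$, with rows and columns indexed by $0,\ldots,n$. The normalized variance function $v=\f'\W\f$ is a cosine polynomial of degree $2n$ with maximum $N\Phi_G(\db)$. We will use the identity
\begin{equation}\label{eDiag}
	\f(\theta)'\f(\theta)-m=\sum_{k=1}^n\cos 2k\theta=\frac{\sin(2m-1)\theta}{2\sin\theta}-\frac12
	\leq m\min\Big\{1,\frac{1}{2\rho(\theta)}\Big\}.
\end{equation}

\paragraph{Numbers of trials}
On $[x_j,x_{j+1}]$, we have $\ell_j+\ell_{j+1} \geq 1$ (\cite{ET}), and so $\ell_j^2+\ell_{j+1}^2 \geq 1/2$. This interval therefore contains at most $4\tau(\db)+2(w_j+w_{j+1})$ trials. Here $\tau(\db) \leq 2$, and $\sum_j w_j \leq C\log m$ by \eqref{eLoss} and Theorem \ref{tUpper}. The angles of consecutive Guest's points differ by $\asymp 1/m$ (see the proof of Lemma \ref{lBlock}). Hence, if $[0,\pi]$ is divided into $m$ equal arcs,
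\begin{equation}\label{eCount}
	\text{the $k$-th arc contains at most $C+e_k$ angles $\theta_i$}, \qquad e_k \geq 0, \quad \sum_k e_k \leq C\log m.
\end{equation}
On the $k$-th arc from the nearer endpoint, $1+\rho \asymp k$.

\paragraph{Moments}
By \eqref{eDiag} and \eqref{eCount}, $\tr(\I+\E) \leq m+C\log m$. By Theorem \ref{tUpper}, also $\tr(\W)=\av{v} \leq m+C\log m$. The eigenvalues $\alpha_j$ of $\I+\E$ thus satisfy $\sum_j(\alpha_j-1)^2/\alpha_j \leq C\log m$, which implies
\begin{equation}\label{eNorms}
	\|\W\| \leq C\log m, \qquad \|\E\|_F^2 \leq C\log^2 m.
\end{equation}
For $k>l \geq 1$, we have $(\E)_{kl}=\mu_{k-l}+\mu_{k+l}$. Therefore, the sum of $(\mu_d+\mu_s)^2$ over all $1 \leq d<s$ of equal parity with $d+s \leq 2n$ is at most $C\log^2m$.

For a parity class of $\{1,\ldots,n\}$ with $k$ elements, $\sum_{d<s}(\mu_d+\mu_s)^2 \geq (k-2)\sum_s\mu_s^2$. Hence $\sum_{s \leq n}\mu_s^2 \leq Cm^{-1}\log^2m$. For $n<s \leq (2-\delta/2)m$, we average the inequality $\mu_s^2 \leq 2(\mu_d+\mu_s)^2+2\mu_d^2$ over all $d \leq \delta m/4$ with the parity of $s$. Summing over $s$ then gives
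\begin{equation*}
	\sum_{s \leq (2-\delta/2)m}\mu_s^2 \leq Cm^{-1}\log^2m.
\end{equation*}
By \eqref{eRange} and \eqref{eCount}, Lemma \ref{lRigid} applies with $a=(2-\delta/2)/(4-2\delta)$, $b=1/(1+\delta)$ and $\Lambda=C\log^2m$. With $T=\lfloor m/\log^{22}m\rfloor$, it yields
\begin{equation}\label{eTop}
	T\sum_{s=1}^{2n}\mu_s^2 \leq C\log^{-4}m.
\end{equation}

\paragraph{The mean variance}
We claim that
\begin{equation}\label{eMean}
	\tr(\W) \geq m-C\log\log m.
\end{equation}
Let $Y=\log m$, let $q=15/(1+\rho)$ where $\rho \leq Y+6$ and $q=0$ elsewhere, and put $\X=(\I+\A(q))^{-1}$. Then $\tr(\X) \geq m-\tr(\A(q)) \geq m-2m\av{q} \geq m-C\log Y$. We use the inequalities $\W \succeq 2\X-\X(\I+\E)\X$ and $\X^2 \preceq \X \preceq \I$. Together with Lemma \ref{lDamp}(b) and \eqref{eDiag}, they give
\begin{equation*}
	\tr(\W) \geq 2\tr(\X)-\frac1N\sum_i\f(\theta_i)'\X\f(\theta_i)
	\geq m-C\log Y-\frac1N\sum_{i:\,\rho(\theta_i)>Y}\ \sum_{k=1}^n\cos2k\theta_i.
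\end{equation*}
Write $\sum_{k=1}^n\cos2k\theta=V_1+V_2$, where $V_1$ is the average of the last $T$ partial sums. Then
\begin{equation*}
	V_1=\frac1T\sum_{j=n-T+1}^n\frac{\sin(2j+1)\theta}{2\sin\theta}-\frac12
	\leq \frac m2\min\Big\{\frac1\rho,\frac{m}{T\rho^2}\Big\}.
\end{equation*}
By \eqref{eCount}, the contribution of $V_1$ to the subtracted term is at most $C\log(m/T)+CY^{-1}\log m \leq C\log\log m$.

The function $V_2$ is a combination of at most $T$ of the cosines, with coefficients in $[0,1]$. By the Cauchy--Schwarz inequality and \eqref{eTop}, its average over all trials is $o(1)$. The $O(\log m)$ trials with $\rho(\theta_i) \leq Y$ contribute $O(T\log m/N)=o(1)$ to this average. This proves \eqref{eMean}.

\paragraph{The oscillation of the variance}
For odd $j<T$, let $\gamma_j=4(1-j/T)/(\pi j)$. The function $\chi(\theta)=\sum_j\gamma_j\sin j\theta$ is a Fej\'er mean of the sign function on $[-\pi,\pi]$, so $|\chi| \leq 1$. Put $H=-i\chi(\theta)e^{i(2m-1)\theta}$. For $0<x<1$, the function
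\begin{equation*}
	\re\frac{1+xH}{1-xH}=1+2\sum_{k \geq 1}x^k\re(H^k)
\end{equation*}
is nonnegative and has mean one over the circle. For $k \geq 2$, all frequencies of $H^k$ exceed $2n$. Averaging $v$ with this weight and letting $x \to 1$, we get
\begin{equation}\label{eTest}
	N\Phi_G(\db) \geq \tr(\W)+\tr(\W\Z), \qquad \Z=\A(2\re H).
\end{equation}

Since $2\re H=\sum_j\gamma_j[\cos(2m-1-j)\theta-\cos(2m-1+j)\theta]$, the element $(\Z)_{kl}$ equals $\gamma_j/2$ if $k+l=2m-1-j$ for an odd $j<T$, and it vanishes otherwise. There are $j$ such elements for each $j$, one of them on the diagonal. Consequently,
\begin{equation*}
	\tr(\Z)=\frac1\pi\log T+O(1), \qquad \|\Z\|_F^2 \leq C\log m, \qquad \|\Z\| \leq 2, \qquad \Z=\Pb\Z\Pb,
\end{equation*}
where $\Pb$ is the projection on the last $T$ coordinates. Each column of $\E$ has squared norm at most $C\sum_{s=1}^{2n}\mu_s^2$, so \eqref{eTop} gives $\|\E\Pb\|_F^2 \leq C\log^{-4}m$. From $\W=\I-\E+\E\W\E$ and \eqref{eNorms}, it follows that
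\begin{equation*}
	|\tr(\W\Z)-\tr(\Z)| \leq \|\E\Pb\|_F\|\Z\|_F+\|\W\|\,\|\Z\|\,\|\E\Pb\|_F^2=o(1).
\end{equation*}
As $\log T=\log m-O(\log\log m)$, inequalities \eqref{eMean} and \eqref{eTest} complete the proof of Theorem \ref{tSharp}. \qed

\section{Quadratic regression}
\label{sQuad}

We now settle the conjecture of \cite{Imhof} that \cite{HR} examined on a finite grid.

\begin{theorem}[Imhof's conjecture]\label{tImhof}
	Let $m=3$ and $N=5$, and let $\gamma \in (0,1)$ solve $\gamma^4+7\gamma^2=4$. Up to the order of the trials, $\db^*=(-1,-\gamma,0,\gamma,1)$ is the unique $G$-optimal design on $[-1,1]$.
\end{theorem}

\begin{proof}
	Let $s=\gamma^2=0.53112\ldots$, $S_2=2+2s$ and $S_4=2+2s^2$. The variance function of $\db^*$ is
	\begin{equation*}
		v^*(x)=\frac{x^2}{S_2}+\frac{S_4-2S_2x^2+5x^4}{5S_4-S_2^2}.
	\end{equation*}
	It is strictly convex in $x^2$, and $s^2+7s=4$ gives $v^*(0)=v^*(1)$. Thus $\Phi_G(\db^*)=v^*(0)=v^*(\pm1)$, and $v^*$ exceeds this value outside $[-1,1]$.

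	Suppose that $\Phi_G(\db) \leq \Phi_G(\db^*)$. Stretching $\db$ affinely until it contains $\pm1$ does not increase $\Phi_G$. If the stretched design is $\db^*$, the last remark shows that no stretching took place. We may therefore assume that $\db=(-1,t_1,t_2,t_3,1)$ with $t_1 \leq t_2 \leq t_3$.

	The polynomials $p$ that minimize the sum of squares over $\db^*$ for a given value of $p(0)$, or of $p(1)$, are the multiples of
	\begin{equation*}
		q_0(t)=1-\kappa t^2 \qquad \text{and} \qquad q_1(t)=t^2+\beta t-\alpha,
	\end{equation*}
	respectively, where
	\begin{equation*}
		\kappa=\frac{S_2}{S_4}=1.19423\ldots, \quad
		\beta=\frac{5S_4-S_2^2}{S_2(5-S_2)}=0.58032\ldots, \quad
		\alpha=\frac{S_2-S_4}{5-S_2}=0.25703\ldots.
	\end{equation*}
	The variances of $\db$ at $0$ and $\pm1$ do not exceed those of $\db^*$. Hence the sums of squares of $q_0(t)$, $q_1(t)$ and $q_1(-t)$ over $\db$ are at least those over $\db^*$. After cancelling the endpoints,
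	\begin{align}
		\sum_{i=1}^3q_0(t_i)^2 &\geq 1+2q_0(\gamma)^2>1.267, \label{eQ0}\\
		\sum_{i=1}^3q_1(\pm t_i)^2 &\geq q_1(-\gamma)^2+q_1(0)^2+q_1(\gamma)^2>0.574. \label{eQ1}
	\end{align}

	We first locate the points. We have $q_1^2 \leq 0.117$ on $[-1,0.53]$ and $q_1^2 \leq 0.338$ on $[-1,0.67]$. By \eqref{eQ1}, $t_2 \leq 0.53$ implies $t_3>0.67$, and $t_2 \geq -0.53$ implies $t_1<-0.67$. On $x \leq |t| \leq 1$, the function $q_0^2$ has the following upper bounds:
	\begin{center}
		\begin{tabular}{c|cccc}
			$x$ & $0.27$ & $0.53$ & $0.67$ & $0.81$\\ \hline
			bound & $0.834$ & $0.442$ & $0.216$ & $0.047$
		\end{tabular}
	\end{center}
	If $|t_2|>0.53$, the sum in \eqref{eQ0} is at most $2\cdot0.442+0.216$, which is too small. So $t_1<-0.67$ and $t_3>0.67$. Since $0.834+2\cdot0.216$ and $1+0.216+0.047$ are also below $1.267$, we obtain
	\begin{equation}\label{eBox}
		|t_2|<0.27, \qquad 0.67<-t_1<0.81, \qquad 0.67<t_3<0.81.
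	\end{equation}

	Let $p_k=t_1^k+t_2^k+t_3^k$, $u=p_2-2s$, $y=p_3-\alpha p_1$ and $H=p_4-2s^2-2su$. From \eqref{eBox}, we get $|p_1| \leq 0.41$, $p_2 \geq 0.897$ and $|u| \leq 0.33$. We also get $|y| \leq 0.25$, because $t^3-\alpha t$ varies by less than $0.195$ on $[0.67,0.81]$ and is at most $0.051$ in absolute value on $[-0.27,0.27]$. Newton's identity $p_4=\frac16p_1^4-p_1^2p_2+\frac12p_2^2+\frac43p_1p_3$ now gives
	\begin{align}
		H&=\frac{u^2}{2}-\Big(p_2-\frac{4\alpha}{3}-\frac{p_1^2}{6}\Big)p_1^2+\frac43p_1y \notag\\
		&\leq \frac{u^2}{2}-0.52p_1^2+\Big(\frac{p_1^2}{2}+\frac{8y^2}{9}\Big)
		\leq 0.17|u|-0.02p_1^2+0.23|y|. \label{eH}
	\end{align}
	On the other hand, expanding the first inequalities in \eqref{eQ0} and \eqref{eQ1} yields
	\begin{equation*}
		H \geq (2/\kappa-2s)u, \qquad H \geq 2\beta|y|-(2s+\beta^2-2\alpha)u,
	\end{equation*}
	where $2/\kappa-2s=0.612\ldots$ and $2s+\beta^2-2\alpha=0.884\ldots$.

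	If $u>0$, comparison with \eqref{eH} gives $0.44u \leq 0.23|y|$ and $0.93|y| \leq 1.06u$, which are incompatible. If $u \leq 0$, it gives $0.02p_1^2+0.93|y|+0.71|u| \leq 0$. Therefore $p_1=p_3=0$ and $p_2=2s$, that is, $\db=\db^*$. \qed
\end{proof}

\section{Discussion}
\label{sDiscussion}

We have shown that in Smith's problem, the worst-case cost of exactness is logarithmic in the degree. This has several implications.
\begin{enumerate}
	\item Restricting an exact solver to the support of the optimal approximate design can be costly. For $N=2m-1$, every design on Guest's points has efficiency at most $m/(2m-1)$, whereas the optimal efficiency is $1-O(m^{-1}\log m)$.
	\item Exact $D$- and $G$-optimal designs remain different as $N$ grows. For $D$-optimality, Guest's points eventually suffice, and \cite{HR25} proved a related result for general finite design spaces. By Theorems \ref{tUpper} and \ref{tLower}, Guest's points never suffice for $G$-optimality when $r$ exceeds a constant multiple of $\log m$.
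	\item The efficient designs require no integer programming. Apart from trials at Guest's points, they are obtained from the zeros of a single explicit polynomial.
\end{enumerate}

We have not optimized the constants, and the bound of Theorem \ref{tUpper} improves on rounding only for very high degrees. For moderate degrees, the zeros of $h$ in Lemma \ref{lQuad} could be tuned numerically.

Two questions remain open. Our bounds do not match when $r=m^{o(1)}$, and we do not know the coefficient of $\log m$ when $N>2m$. In the latter range, the argument through Lemma \ref{lRigid} is not available, because the information matrix involves fewer than $N$ moments.

\appendix

\section{Proofs}

\begin{proof}[Lemma \ref{lQuad}]
	The function $B(z)=z^{2N}h(1/z)/h(z)$ is a Blaschke product of degree $2N$ with real coefficients, and $B(\pm1)=1$. Hence $B=-1$ has $2N$ simple solutions, which lie on the unit circle in conjugate pairs. Thus
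	\begin{equation}\label{eQ}
		Q(z):=\prod_{i=1}^N(1-2z\cos\theta_i+z^2)=\exp\Big(-2N\sum_{s \geq 1}\frac{\mu_s}{s}z^s\Big), \qquad |z|<1,
	\end{equation}
	equals $h(z)+z^{2N}h(1/z)$, where $\mu_s=N^{-1}\sum_i\cos s\theta_i$. Since $Q=h+O(z^{2m})$, we have $-zh'/h=2N\sum_{s=1}^{2n}\mu_sz^s+O(z^{2n+1})$. It follows that $\av{(N-\re(zh'/h))\cos s\theta}=\sum_i\cos s\theta_i$ for $0 \leq s \leq 2n$. The elements of $\f\f'$ are linear combinations of these cosines. \qed
\end{proof}

\begin{proof}[Lemma \ref{lDamp}]
	Let $K(\psi)=\f(\theta)'\f(\psi)$. Every cosine polynomial $p$ of degree at most $n$ satisfies $p(\theta)=\av{Kp}$, and so $p(\theta)^2 \leq \av{K^2/(1+q)}\av{(1+q)p^2}$. Therefore
	\begin{equation*}
		\f(\theta)'(\I+\A(q))^{-1}\f(\theta) \leq \av{K^2/(1+q)}.
	\end{equation*}
	The function $K$ is the average of the Dirichlet kernels at $\theta-\psi$ and $\theta+\psi$, which gives $|K(\psi)| \leq 1/|\sin((\theta-\psi)/2)|$ on $[0,\pi]$. Hence the part of $\av{K^2}$ coming from $|\psi-\theta|>R/m$ is at most $8m/(\pi R) \leq 3m/R$. Under (a), identity \eqref{eDiag} shows that $\av{K^2}=\f(\theta)'\f(\theta) \leq m+m(1-3/R)q_0$. Thus
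	\begin{equation*}
		\av{K^2/(1+q)} \leq \frac{\av{K^2}+3mq_0/R}{1+q_0} \leq m.
	\end{equation*}
	Condition (b) implies (a) with $R=6$ and $q_0=15/(\rho(\theta)+7)$. \qed
\end{proof}

\begin{proof}[Lemma \ref{lBlock}]
	Let $\omega_l=2/(n(n+1)P_n(x_l)^2)$ be the weights of the Gauss--Lobatto quadrature, and let $\sigma(t)=(1-t^2)D(t)/2$. Legendre's differential equation gives
	\begin{equation*}
		\ell_l(t)^2=\sigma(t)\,\omega_l/(t-x_l)^2, \qquad t \neq x_l.
	\end{equation*}
	We use three standard facts. The angles of consecutive points $x_l$ differ by $\asymp1/m$, and $\omega_l \asymp (1+\min\{l,n-l\})/m^2$ (Sections 8.9 and 15.3 in \cite{Szego}; \cite{MT}). Furthermore, the numbers $y_j=-1+\sum_{l<j}\omega_l$ satisfy the Markov--Stieltjes inequalities $y_j \leq x_j \leq y_{j+1}$ (Chapter III in \cite{KS}).

	Put $\eta=J/m^2$ and $I=(x_J,x_{2J})$. The gaps between Guest's points in $I$ have length $\asymp\eta$, and $1+\xi \asymp \Delta$ for $\xi \in I$. Fix a constant $A$ such that these gaps are at most $A\eta/2$. We claim that for $J<j \leq 2J$, $\xi \in (x_{j-1},x_j)$ and $t \in [-1,1]$,
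	\begin{equation}\label{eFlux}
		\sum_{l<j}\ell_l(t)^2 \equiv \frac{\sigma(t)}{t-\xi}\,\mathbf 1_{\{|t-\xi|>A\eta\}}-\frac{(1-t)D(t)}{2}
		+O\Big(\frac{\sigma(t)\eta}{(t-\xi)^2+\eta^2}\Big) \pmod 1.
	\end{equation}	Let $t>\xi+A\eta$. Then $\sum_{l<j}\omega_l/(t-x_l)^2$ is a Riemann sum of a monotone function over $[-1,y_j]$, with mesh $O(\eta)$. As $|y_j-\xi| \leq A\eta/2$, it equals $1/(t-\xi)-1/(1+t)+O(\eta/(t-\xi)^2)$. This gives \eqref{eFlux}.

	Let $t<\xi-A\eta$. For $l \geq j$ and $x \in [y_l,y_{l+1}]$, we have
	\begin{equation*}
		\omega_l \leq C\sqrt{1+x}/m \leq C\eta\sqrt{(x-t)/(\xi-t)}.
	\end{equation*}
	The error of the Riemann sum $\sum_{l \geq j}\omega_l/(x_l-t)^2$ over $[y_j,1]$ is at most $\sum_{l \geq j}\omega_l\int_{y_l}^{y_{l+1}}2(x-t)^{-3}dx$, which is therefore $O(\eta/(\xi-t)^2)$. So this sum equals $1/(\xi-t)-1/(1-t)+O(\eta/(\xi-t)^2)$. Now \eqref{eFlux} follows from $\sum_{l<j}\ell_l^2=1-D-\sum_{l \geq j}\ell_l^2$.

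	Finally, let $|t-\xi| \leq A\eta$, and let $x_k$ be a Guest's point nearest to $t$. If $J_0$ is large, then $J/2 \leq k \leq 3J$ and $1-t^2 \asymp \Delta$. For $l \neq k$, we have $|t-x_l| \geq |x_k-x_l|/2 \geq c|l^2-k^2|/m^2$, whence $\sum_{l \neq k}\ell_l(t)^2 \leq C\sigma(t)/\eta$. Also $D(t) \leq C\sigma(t)/\eta$. By \eqref{eFejer}, the left-hand side of \eqref{eFlux} is within $C\sigma(t)/\eta$ of $0$ or $1$. The claim is proved.

	We sum \eqref{eFlux} over the trials and write $\sigma_i=\sigma(t_i)$ and $\tau=\tau(\db)$. With a number $b$ that does not depend on $j$ or $\xi$,
	\begin{equation}\label{eSum}
		j\tau+\sum_{l<j}w_l \equiv b+\sum_{i:\,|t_i-\xi|>A\eta}\frac{\sigma_i}{t_i-\xi}
		+O\Big(\sum_i\frac{\sigma_i\eta}{(t_i-\xi)^2+\eta^2}\Big) \pmod 1.
	\end{equation}

	Suppose that \eqref{eBlock} fails. Then $\sum_{l<j}w_l$ varies by at most $\varepsilon$ over $J<j \leq 2J$. Call a trial distant if $1+t_i>C_1\Delta$, where the constant $C_1$ is so large that this implies $t_i-\xi \geq (1+t_i)/2>A\eta$ on $I$. Note that $\sigma_i \leq (1+t_i)D(t_i)$. Hence the contribution of the distant trials to the first sum on the right of \eqref{eSum} varies by $O(\varepsilon)$ on $I$, and their contribution to the second is $O(\varepsilon)$.

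	For the remaining trials, $\sum\sigma_i \leq C\Delta\varepsilon$. We use the weak-type inequality for truncated Hilbert transforms (Chapter II in \cite{Stein}; it passes to point masses by approximation). It states that the first sum over these trials exceeds $\sqrt\varepsilon$ in absolute value only on a set of $\xi$ of measure at most $C\sum\sigma_i/\sqrt\varepsilon \leq C\Delta\sqrt\varepsilon$. The same holds for the second sum by Markov's inequality, since its integral over the line is $\pi\sum\sigma_i$.

	These exceptional sets can cover at most $CJ\sqrt\varepsilon$ of the $J$ gaps in $I$. For all other gaps $(x_{j-1},x_j)$, the numbers $j\tau$ lie, modulo one, in a common arc of length $C\sqrt\varepsilon$. Let $k=\lceil1/(4\beta)\rceil$, so that $k \leq J/2$ and $1/4 \leq k\beta \leq 3/4$. If $\varepsilon$ is a sufficiently small constant, two such indices differ by $k$. Then $k\tau$ is within $C\sqrt\varepsilon<1/4$ of an integer, which is a contradiction. \qed
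\end{proof}

\begin{proof}[Lemma \ref{lSmooth}]
	Put $\eta=m^{-1}\log^3m$. The function $u$ is a bounded multiple of $(\sin^2\theta+\eta^2)^{-1/2}$. It is analytic in the strip $|\mathrm{Im}\,\theta| \leq \eta/2$, where $|u(\theta)| \leq Cu(\re\,\theta)$. Write $u=\av{u}+2\sum_{k \geq 1}u_k\cos k\theta$. A shift of the contour gives $|u_k| \leq Ce^{-k\eta/2}\log m$.

	The function $F(z)=-2\sum_{k \geq 1}u_kz^k/k$ satisfies $-\re(zF')=u-\av{u}$ on the unit circle, and $|F| \leq C\log^2m$ for $|z| \leq e^{\eta/4}$. By Cauchy's estimate, the $k$-th Taylor coefficient of $e^F$ is at most $\exp(C\log^2m-k\eta/4)$ in absolute value. Let $g$ be the Taylor polynomial of $e^F$ of order $N-m \geq \delta m$. On $|z| \leq 1$, we then have
	\begin{equation*}
		|g-e^F|+|g'-F'e^F| \leq e^{-c\log^3m}, \qquad |e^F| \geq e^{-C\log^2m}, \qquad |F'| \leq Cm.
	\end{equation*}
	For large $m$, it follows that $g$ has no zeros there and that $|g'/g-F'| \leq 1$. \qed
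\end{proof}

\begin{proof}[Lemma \ref{lRigid}]
	We use the variable $x$ defined by $z=e^{i\pi x/N}$, so that functions on the circle have period $2N$. Derivatives and convolutions refer to $x$. Let $\nu$ be the counting measure of the points $\pm N\theta_i/\pi+2N\Zbb$. These are the zeros of the polynomial $Q$ in \eqref{eQ}, with multiplicities. The Fourier series of $\nu$ is $1+\sum_{s \geq 1}\mu_s(z^s+z^{-s})$.

	Choose real even kernels $\varphi$ and $\psi$ whose Fourier transforms, with the convention $\hat\varphi(\xi)=\int\varphi(y)e^{-2\pi i\xi y}dy$, have the following properties:
	\begin{itemize}
		\item $\hat\varphi$ is supported in $(-a,a)$, and $\hat\varphi(\xi)+\hat\varphi(1-\xi)=1$ for $0 \leq \xi \leq 1$;
		\item $\hat\psi$ is supported in $(-1,1)$, and $\hat\psi=1$ on $[-b,b]$.
	\end{itemize}
	We obtain these transforms by convolving indicators of intervals with a narrow even bump of Gevrey order $3/2$. Then the kernels and their first derivatives are $O(\exp(-c|y|^{2/3}))$ (cf. \cite{Ingham}).

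	Let $F=-2N\sum_{1 \leq s \leq 2aN}\mu_sz^s/s$. By assumption, $\int_0^{2N}|F'|^2dx \leq C\Lambda$, and so
	\begin{equation}\label{eHolder}
		|F(x+y)-F(x)| \leq C\sqrt{\Lambda|y|}.
	\end{equation}
	By \eqref{eQ}, the Taylor coefficients of $Q$ and $e^F$ in $z$ agree up to order $2aN$. Hence $G:=\varphi*Q=\varphi*e^F$. The coefficients of $z^j$ and $z^{2N-j}$ in $Q$ are real and equal, so the choice of $\hat\varphi$ gives
	\begin{equation}\label{eReal}
		e^{-i\pi x}Q=2\re(e^{-i\pi x}G).
	\end{equation}

	Let $R=C_1\Lambda^3$ with a large constant $C_1$, and define
	\begin{equation*}
		\varepsilon(x_0)=\frac1N+\int_{x_0-2R}^{x_0+2R}|F'|\,dx.
	\end{equation*}
	By Young's inequality, $\int_0^{2N}\varepsilon^2 \leq CR^2\Lambda$. We claim that, for all $x_0$,
	\begin{equation}\label{ePoint}
		|(\psi*\nu)(x_0)-1| \leq C\Lambda\,\varepsilon(x_0).
	\end{equation}
	Every unit interval has $\nu$-measure at most $C\Lambda$. Therefore \eqref{ePoint} is clear unless $\varepsilon=\varepsilon(x_0)$ is below a small constant, which we now assume.

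	Let $|x-x_0| \leq R$. In the integral
	\begin{equation*}
		e^{-F(x_0)}G(x)=\int\varphi(y)e^{F(x-y)-F(x_0)}dy,
	\end{equation*}
	the exponential is $1+O(\varepsilon)$ for $|y| \leq R$. The range $|y|>R$ contributes $O(1/N)$, by \eqref{eHolder}, the decay of $\varphi$ and the choice of $R$. Thus $e^{-F(x_0)}G(x)=1+O(\varepsilon)$. The same argument with $\varphi'$ gives $e^{-F(x_0)}G'(x)=O(\varepsilon)$.

	By \eqref{eReal}, on $[x_0-R,x_0+R]$ the real function $e^{-i\pi x}Q$ is a positive multiple of $\cos(\pi x-\mathrm{Im}\,F(x_0))+O(\varepsilon)$, and the error term has derivative $O(\varepsilon)$. Its zeros in this interval are therefore simple. Except near the two ends, they correspond one-to-one to the points of a translate of $\Zbb$, with displacements $O(\varepsilon)$. By Poisson summation, the sum of $\psi$ over any translate of $\Zbb$ is one. The displacements change this sum by $O(\varepsilon)$, and the points at distance more than $R-1$ from $x_0$ contribute $O(1/N)$. This proves \eqref{ePoint}.

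	Finally, Parseval's identity gives
	\begin{equation*}
		4N\sum_{1 \leq s \leq 2bN}\mu_s^2 \leq \int_0^{2N}|\psi*\nu-1|^2dx \leq C\Lambda^3R^2 \leq C\Lambda^9,
	\end{equation*}
	as required. \qed
\end{proof}

\end{document}
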